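# Approximating the Residuals of $p$-adic Linear Regression Takes Exponentially Many Euclidean Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider all lines $y=mx+b$ modulo $N=p^k$, and allow arbitrary real embeddings of the data points and of the lines. For every $\theta>0$ there is a $\gamma>0$ such that, for large $k$, a real linear model of dimension at most $N^{\gamma}$ distorts the $p$-adic residual by a factor of at least $N^{1-\theta}$. A constant model already achieves the factor $N$. If the scores are bounded by a fixed power of $N$, exponential dimension is also needed to predict $y$ with cross-entropy below $(1-\theta)\log N$. In contrast, the $p$-adic distance between words embeds in the plane with distortion independent of $k$.

## 1 Introduction

This paper asks whether $p$-adic linear regression can be replaced by Euclidean regression on a better embedding.

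For a prime $p$ and an integer $r\neq0$, put $|r|_p=p^{-j}$, where $p^j$ is the largest power of $p$ dividing $r$. Put $|0|_p=0$. For example, $|12|_2=\frac14$ and $|12|_3=\frac13$. When words are read as numerals in base $p$, two words are close if they share a long ending.

Baker and Molla-Aliod (2022) predicted plurals from singulars with the line that minimises $\sum_i|y_i-mx_i-b|_2$. Over their sample of 1,497 languages, it outperformed a robust Euclidean regressor. Their Euclidean baseline was given only the raw integer codes, so a different embedding might have closed the gap. Baker et al. (2025) give a topological argument against an exact isometry with Euclidean space. That leaves open what can be done approximately, on words of bounded length.

We show that, for the class of all lines on $k$-digit words, no embedding of subexponential dimension works for a real linear model.

- Approximating the residual, even very coarsely, needs $p^{\Omega(k)}$ dimensions. No assumption on numerical precision is made (Theorem 1).
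- Gaining a fixed fraction of the digits of $y$, measured by cross-entropy, needs $p^{\Omega(k)}$ dimensions if the scores are at most $p^{O(k)}$ (Theorem 3).
- For fixed $p$, always ranking the correct $y$ first by a margin of one, in $k^{O(1)}$ dimensions, needs scores with $\Omega(k^2/\log k)$ bits (Theorem 4).

## 2 Regression as a real linear model

Let $N=p^k$ and $Z=\mathbb Z/N\mathbb Z$. A *point* $P=(x,y)\in Z^2$ is a pair of $k$-digit words. A *line* $\ell=(m,b)\in Z^2$ is a rule. The *residual* is
$$r(P,\ell)=y-mx-b\in Z,$$
and $|r|_p$ is computed from its representative in $\{0,\dots,N-1\}$. We write $P\in\ell$ when $r=0$.

A **real linear model of dimension $D$** is a score
$$S(P,\ell)=\langle u(P),w(\ell)\rangle,\qquad u,w:Z^2\to\mathbb R^D.$$
The maps $u$ and $w$ are arbitrary. The features $u(P)$ may come from a network of any size or from a lookup table. The weights $w(\ell)$ may be chosen with full knowledge of the rule.

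### 2.1 Mathematical Challenges

The ordinary integer residual $y-mx-b$ is a model of dimension 3. Any lower bound must therefore use the reduction modulo $p^k$.

The standard spectral argument does use it, but says too little. If a model with $|S|\le W$ separates correct from incorrect forms by a margin of one, that argument shows that $W\sqrt D$ is at least of order $\sqrt N$, for fixed $p$. This says nothing about $D$ once $W\ge\sqrt N$. The $p$-adic residual itself already varies over a range of order $N$.

We instead show that the boundary of a line is very hard for a low-dimensional model to see. Remove a small fraction of the data, and suppose that a score is negligible on a typical line. Each time we require $h$ more digits of the residual to vanish, the mean square of the score falls by a factor $N^{\Omega(1)}$. Here $h$ only needs to be of order $\log_p(pkD)$.

The step can be repeated about $k/h$ times, which produces a factor $p^{\Omega(k^2/h)}$. No polynomial range of scores can absorb this unless $h$ is proportional to $k$. Appendix A gives the details.

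### 2.2 Data

In all averages, $\ell$ is a uniformly random line and $P$ is a uniformly random point of $\ell$.

These data are easy for $p$-adic regression. Two examples whose $x$-values differ modulo $p$ determine the unique line of loss zero. So $n$ independent examples recover the line with probability at least $1-p^{1-n}$, whatever the value of $k$.

## 3 Comparison

We test a real model in three ways.

**Distortion.** For $q>0$, the model *approximates $|r|_p^q$ within a factor $C$* if, for all $P$ and $\ell$,
$$|r|_p^q\ \le\ |S(P,\ell)|\ \le\ C\max(|r|_p,1/N)^q. \tag{1}$$
The score is not required to vanish on the line. The constant $S=1$ satisfies (1) with $C=N^q$.

**Cross-entropy.** Given $x$ and $\ell$, the model predicts $y$ by a softmax. Its cross-entropy is $H(S)=\mathbb E_{\ell}\,\mathbb E_{P\in\ell}\,\lambda(P,\ell)$, where
$$\lambda(P,\ell)=\log\sum_{y'\in Z}\exp\big(S((x,y'),\ell)-S(P,\ell)\big).$$
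Logarithms are natural unless a base is shown. Uniform guessing gives $H=\log N$.

**Exact ranking.** The model *ranks correctly* if $S(P,\ell)\ge S((x,y'),\ell)+1$ whenever $P=(x,y)\in\ell$ and $y'\ne y$.

## 4 Results

None of the constants $\gamma$ and $k_0$ below depends on $p$.

**Theorem 1.** *For all $q>0$ and $0<\theta<1$ there are $\gamma>0$ and $k_0$ with the following property. If $k\ge k_0$ and a real linear model of dimension $D\le N^\gamma$ approximates $|r|_p^q$ within a factor $C$, then*
$$C\ge N^{q(1-\theta)}.$$

Thus, in dimension $N^{o(1)}$, the best distortion has the same exponent as that of a constant. Vector-valued residuals and other norms do not help.

**Corollary 2.** *For $0<\theta<1$ there are $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$, $D\le N^\gamma$ and $u:Z^2\to\mathbb R^D$. For each $\ell$, let $A_\ell$ be an affine map from $\mathbb R^D$ to a real normed space. If $S(P,\ell)=\|A_\ell u(P)\|$ satisfies (1) with $q=1$, then $C\ge N^{1-\theta}$.*

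A model might predict well without imitating the residual. The next theorem rules this out for polynomially bounded scores, even on average.

**Theorem 3.** *For all $c>0$ and $0<\theta<1$ there are $\gamma>0$ and $k_0$ with the following property. If $k\ge k_0$, then every real linear model with $D\le N^\gamma$ and $|S|\le N^c$ has*
$$H(S)\ge(1-\theta)\log N.$$

For scores of any size there is a trade-off.

**Theorem 4.** *If a real linear model of dimension $D$ with $|S|\le W$ ranks correctly, then*
$$\log(10pk^2D)\cdot\log(10NW)\ \ge\ \frac{(\log N)^2}{22000}.$$

For $W=N^{c}$ with fixed $c\ge2$, this is sharp up to the constant. Indeed, $S=N^2\cos(2\pi r/N)$ ranks correctly. It has dimension $2N$, using the sine and cosine of $2\pi(y-mx)/N$ for each slope $m$ as features. The least dimension in this range is therefore $p^{\Theta(k)}$.

Baker and Molla-Aliod also pointed to a resemblance between $p$-adic and hyperbolic geometry. It does not yield a compact simulation of regression.

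**Corollary 5.** *For $c>0$ there are $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$, and map all points and lines into a ball of radius $c\log N$ in $D$-dimensional hyperbolic space of curvature $-1$. Suppose that each $P\in\ell$ is closer to $\ell$, by at least $N^{-c}$, than every other point with the same $x$. Then $D\ge N^\gamma$.*

### 4.1 Is the $p$-adic distance itself the obstacle?

It is not. Write $x=\sum_{i<k}x_ip^i$ in base $p$, and put
$$\phi(x)=\Big(\sum_{i\text{ even}}x_ip^{-i},\ \sum_{i\text{ odd}}x_ip^{-i}\Big)\in\mathbb R^2.$$
Suppose that $x$ and $x'$ first differ in digit $i$. Then one coordinate differs by at least
$$p^{-i}\Big(1-(p-1)\sum_{n\ge1}p^{-2n}\Big)\ge\tfrac23p^{-i}.$$
The two absolute differences sum to at most $p\cdot p^{-i}$. Hence
$$\tfrac23|x-x'|_p\le\|\phi(x)-\phi(x')\|_2\le p\,|x-x'|_p.$$

This is a standard Cantor-set embedding. It shows that $p$-adic neighbourhoods of words need only two real dimensions. The exponential cost appears when the distance is combined with multiplication by an unknown slope.

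## 5 Related Work

Baker et al. (2025) extend $p$-adic regression to several variables. Martins (2025) and Salazar et al. (2026) develop further $p$-adic models and training methods. Bartal and Mendel (2004) give low-dimensional embeddings of general ultrametrics. Nickel and Kiela (2017) use hyperbolic embeddings for hierarchies. Yang et al. (2018) study the limits that rank places on softmax models.

The closest lower bounds concern *sign-rank*, the least rank of a real matrix with prescribed signs. Building on Forster (2002), Alon et al. (2016) prove a polynomial lower bound for incidence in finite projective planes. This handles $k=1$ and large $p$.

For fixed $p$ the situation is different. By Chernikov and Starchenko (2018), relations definable over $\mathbb Q_p$ have monochromatic rectangles of constant density in every submatrix. Hatami et al. (2022) show that VC dimension, Forster's method and rectangle bounds then give only constants.

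Large scores can also make up for small dimension. Hatami et al. (2020) give matrices of sign-rank 3 whose discrepancy is exponentially small in the input length. Göös et al. (2026) study the communication complexity of integer point-line incidence, which has constant sign-rank. Dvir (2026) bounds the $\mathbb F_p$-rank of incidence matrices modulo $p^k$, a different quantity from ours.

Two ingredients below are classical. Lemma 7 is a character-orthogonality estimate of the same kind as Lindsey's lemma (see Chor and Goldreich, 1988). Lemma 8(iii) is the usual trace bound for leverage scores. The new step is to combine them over a two-parameter grid of $p$-adic scales, so that the full spectral gain is obtained afresh at each thickness.

## 6 Conclusion

A $p$-adic line has two parameters. Approximating its residuals with a real linear model takes a number of dimensions exponential in the word length. So does predicting its values with polynomially bounded scores.

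The results have three limits. First, they concern all lines, whereas natural languages use few slopes, so they do not explain any particular experiment. Second, they do not cover general networks that combine the rule and the words nonlinearly. Third, we have not proved an exponential bound for exact ranking with scores of unlimited size. The constants have not been optimised.

## Appendix A. Proof that real linear models need many dimensions

The argument has three stages.

1. We discard a small part of the data, so that covariances on nested cells are comparable (A.1).
2. We show that second moments on a line nearly equal those on a tube around it (A.2).
3. We iterate this comparison and deduce the theorems (A.3 to A.5).

Fix integers $L\ge2$ and $h\ge20$ with $J:=2Lh<k$. Put
$$K=p^{h/20},\qquad Q=p^{Lh},\qquad j_i=(L+i)h\quad(0\le i\le L).$$
Then $j_L=J$, $K\ge2$ and $Q=K^{20L}\ge2^{40}$.

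For $0\le j\le k$, the *tube* $T_j(\ell)$ is the set of points with $p^j\mid r(P,\ell)$. We write $\mathrm{Av}_j$ for the mean over this tube. In particular, $\mathrm{Av}_k$ is the mean over $\ell$.

The first two stages prove the following statement.

**Proposition 6.** *Let $V$ be a space of real functions on $Z^2$ of dimension at most $D$. Let $\sigma$ be an involution of $Z^2$, possibly the identity, that changes neither $x$ nor $y\bmod p^J$. There are functions*
$$1=\omega_0\ge\omega_1\ge\dots\ge\omega_L:\ Z^2\times Z\to\{0,1\}$$
*with $\omega_i(\sigma P,m)=\omega_i(P,m)$, and a set of "good" lines, for which (a) to (c) hold. For a line of slope $m$, read $\omega_i$ as $\omega_i(\cdot,m)$ and put $\|f\|_i^2=\mathrm{Av}_{j_i}(\omega_if^2)$.*

*(a) For every $j$,*
$$\mathbb E_\ell\big[\mathbf 1_{\ell\text{ good}}\,\mathrm{Av}_j\,\omega_L\big]\ge1-2L^2D/K.$$

*(b) If $i<L$, $f\in V$, $P\in\ell$ and $\omega_{i+1}(P)=1$, then $|f(P)|\le Q^{1/20}\|f\|_i$.*

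*(c) If $\ell$ is good, $i<L$, $f,g\in V$ and $j\in\{j_{i+1},J\}$, then*
$$\big|\mathrm{Av}_k(\omega_{i+1}fg)-\mathrm{Av}_j(\omega_{i+1}fg)\big|\le Q^{-1/4}\|f\|_i\|g\|_i.$$

### A.1 Few cells need to be discarded

In A.1 and A.2, $\mathbb E$ is the mean over uniform $(P,m)\in Z^2\times Z$. For $0\le a,j\le k$, define
$$\mathrm{Box}_{a,j}(P,m)=\{(x',y'):\ x'\equiv x\ (\mathrm{mod}\ p^a),\ \ y'-y\equiv m(x'-x)\ (\mathrm{mod}\ p^j)\}.$$
For $a\le j$, this box depends on $m$ only modulo $p^{j-a}$. The boxes with $a=0$ are the tubes.

Let $E_{a,j}$ average a function of $(P,m)$ over this box, with $m$ held fixed. Put $\Delta_{a,j}=E_{a,j+1}-E_{a,j}$ for $j<k$. In the coordinates $(x,\,y-mx)$, each box is a product of two residue classes. Three facts follow.

- For fixed $a$, the $\Delta_{a,j}$ are mutually orthogonal projections.
- $\Delta_{a,j}\Delta_{a',j}=\Delta_{a,j}$ when $a\le a'$.
- $\Delta_{a,j}$ commutes with multiplication by any function that, for each $m$, is constant on the boxes $\mathrm{Box}_{a,j}$.

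**Lemma 7.** *Let $a\ge0$, $j<k$ and $d=j+1-a-h\ge0$. Let $F(P,m)$ take values in a Euclidean space and depend on $m$ only modulo $p^d$. Then*
$$\mathbb E\|\Delta_{a,j}F\|^2\le p^{-h}\,\mathbb E\|F\|^2.$$

*Proof.* Fix $m\bmod p^d$, so that $F$ is a function of $P$ alone. Expand it in the characters $\exp(2\pi\mathrm i(\xi x+\eta y)/N)$. We have
$$\xi x+\eta y=(\xi+\eta m)x+\eta(y-mx).$$
So $\Delta_{a,j}$ keeps a character exactly when $\eta$ has valuation $k-j-1$ and $\xi+\eta m\equiv0\pmod{p^{k-a}}$. It kills all other characters.

For a given such $\eta$ and a given $\xi$, the congruence either has no solution or determines $m$ modulo $p^{j+1-a}=p^{d+h}$. Each character is therefore kept for at most a fraction $p^{-h}$ of the slopes in the fixed class. Parseval's identity completes the proof. ∎

For a positive semidefinite matrix $M$, let $M^{-1/2}$ invert $M^{1/2}$ on its range and vanish on its kernel. A symmetric matrix $F$ is *carried by* $M$ if its range lies in that of $M$. Write $\|F\|_M$ for the Frobenius norm of $M^{-1/2}FM^{-1/2}$.

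**Lemma 8.** *The following hold for positive semidefinite $D\times D$ matrices $M$ and $M'$.*

*(i) If $F$ is carried by $M$, then $|v^\top Fw|\le\|F\|_M(v^\top Mv)^{1/2}(w^\top Mw)^{1/2}$.*

*(ii) If $F$ is carried by $M'$ and $M'\preceq KM$, then $\|F\|_M\le K\|F\|_{M'}$.*

*(iii) If $M$ is the mean of a finite list of positive semidefinite matrices $M'$, then at most a fraction $D/K$ of the list violates $M'\preceq KM$.*

*Proof.* For (i), write $F=M^{1/2}(M^{-1/2}FM^{-1/2})M^{1/2}$. For (ii), use the same identity with $M'$, and note that $M^{-1/2}M'^{1/2}$ has operator norm at most $\sqrt K$.

For (iii), every $M'$ is carried by $M$. The trace of $M^{-1/2}M'M^{-1/2}$ has mean at most $D$. Whenever this trace is at most $K$, we have $M'\preceq KM$. Apply Markov's inequality. ∎

**The cells.** Choose $u:Z^2\to\mathbb R^D$ whose coordinates span $V$, and put $\Phi=uu^\top$. For $0\le i<L$, define
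$$B_{i,s}=\mathrm{Box}_{sh,\,j_i}\quad(0\le s\le L),\qquad B_{i,L+1}=\{P,\sigma P\}.$$
For fixed $m,i,s$, these cells partition $Z^2$. The partitions are nested, and become finer as $i$ or $s$ increases. Let $\mathcal E_{i,s}$ denote averaging over $B_{i,s}$.

**The tests.** We define functions $\tau_{i,s}(P,m)\in\{0,1\}$, for $0\le i<L$ and $0\le s\le L$, by induction on $i$. Given the tests with first index below $i$, put
$$\chi_{i,s}=\prod_{i'<i}\tau_{i',s},\qquad \pi_{i,s}=\prod_{s'=s}^{L}\chi_{i,s'},\qquad\pi_{i,L+1}=1.$$
These products also make sense for $i=L$. For $i<L$, set
$$M_{i,s}=\mathcal E_{i,s}[\pi_{i,s}\Phi]\quad(0\le s\le L+1),$$
$$\tau_{i,s}=\mathbf 1\big[\chi_{i,s}M_{i,s+1}\preceq KM_{i,s}\big]\quad(0\le s\le L).$$
Finally, put $\omega_i=\pi_{i,0}$.

Induction on $i$ gives two properties, for $i<L$ and $s\le L$.

**(P1)** For fixed $m$, the functions $\chi_{i,s}$, $\tau_{i,s}$ and $\chi_{i+1,s}$ are constant on each cell $B_{i,s+1}$.

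Indeed, $\chi_{i,s}$ is a product of tests that are constant on coarser cells. Both $M_{i,s}$ and $M_{i,s+1}$ are constant on $B_{i,s+1}$.

**(P2)** The functions $M_{i,s}$, $\tau_{i,s}$, $\chi_{i+1,s}$ and $\pi_{i+1,s}$ depend on $m$ only modulo $p^{j_i-sh}$.

Indeed, they involve only the cells $B_{i',s'}$ with $i'\le i$ and $s'\ge s$. These cells have that property.

By (P1), each $\omega_i$ is invariant under $\sigma$. Property (P1) also gives
$$M_{i,s}=\mathcal E_{i,s}[\chi_{i,s}M_{i,s+1}].$$
By Lemma 8(iii), each of the $L(L+1)$ tests therefore fails with probability at most $D/K$. Hence
$$\mathbb E\,\omega_L\ge1-L(L+1)D/K. \tag{2}$$
By construction,
$$\chi_{i+1,s}=1\quad\Longrightarrow\quad M_{i,s+1}\preceq KM_{i,s}. \tag{3}$$

*Proof of Proposition 6(b).* We have $\Phi\preceq2M_{i,L+1}$. If $\omega_{i+1}=1$, then (3) applies for every $s$, and so $\Phi\preceq2K^{L+1}M_{i,0}$. Moreover,
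$$2K^{L+1}\le K^{2L}=Q^{1/10}. \tag{4}$$
For $f=\langle w,u\rangle$ we have $w^\top M_{i,0}w=\|f\|_i^2$, and (b) follows. ∎

### A.2 A line and its tube have nearly the same moments

Fix $i<L$. For $j_{i+1}\le j<k$ and $0\le s\le L$, put
$$F_s^j=\Delta_{sh,j}[\pi_{i+1,s}\Phi].$$
Each value of $F_s^j$ is a linear combination of matrices $\Phi(P')$ with $P'\in B_{i,s}$ and $\pi_{i,s}(P',m)=1$. It is therefore carried by $M_{i,s}$.

**The start, $s=L$.** When $\pi_{i+1,L}=1$, we have $\Phi\preceq2KM_{i,L}$. Since $\Phi$ has rank at most one, this gives $\|\Phi\|_{M_{i,L}}\le2K$.

The matrix $M_{i,L}$ is constant on each $\mathrm{Box}_{Lh,j}$, so multiplication by $M_{i,L}^{-1/2}$ commutes with $\Delta_{Lh,j}$. These projections are mutually orthogonal, and hence
$$\sum_{j=j_{i+1}}^{k-1}\mathbb E\|F_L^j\|^2_{M_{i,L}}\le4K^2. \tag{5}$$

**The step from $s+1$ to $s$.** Let $s<L$. By (P1), $\chi_{i+1,s}$ is constant on each $\mathrm{Box}_{(s+1)h,j}$. Thus
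$$F_s^j=\Delta_{sh,j}\Delta_{(s+1)h,j}[\chi_{i+1,s}\pi_{i+1,s+1}\Phi]=\Delta_{sh,j}[\chi_{i+1,s}F_{s+1}^j].$$
Since $M_{i,s}$ is constant on each $\mathrm{Box}_{sh,j}$, it follows that
$$M_{i,s}^{-1/2}F_s^jM_{i,s}^{-1/2}=\Delta_{sh,j}G,\qquad G:=\chi_{i+1,s}\,M_{i,s}^{-1/2}F_{s+1}^jM_{i,s}^{-1/2}.$$

Put $d=j+1-(s+1)h$. Since $j\ge j_i+h$, we have $d>j_i-sh\ge0$. By (P2), the functions $\chi_{i+1,s}$, $M_{i,s}$ and $\pi_{i+1,s+1}$ depend on $m$ only modulo $p^d$. So do the boxes that define $\Delta_{(s+1)h,j}$. Hence the same holds for $G$.

Apply Lemma 7, and then (3) with Lemma 8(ii). This gives
$$\mathbb E\|F_s^j\|_{M_{i,s}}^2\le p^{-h}\,\mathbb E\|G\|^2\le p^{-h}K^2\,\mathbb E\|F_{s+1}^j\|^2_{M_{i,s+1}}. \tag{6}$$

*Proof of Proposition 6(a) and (c).* Use (6) $L$ times, then (5) and (4):
$$\sum_{j=j_{i+1}}^{k-1}\mathbb E\|F_0^j\|_{M_{i,0}}^2\le\frac{(2K^{L+1})^2}{Q}\le Q^{-4/5}.$$
Now $E_{0,k}-E_{0,j}=\sum_{j'=j}^{k-1}\Delta_{0,j'}$. For $j\ge j_{i+1}$, these mutually orthogonal projections commute with multiplication by $M_{i,0}^{-1/2}$. Therefore
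$$\mathbb E\big\|(E_{0,k}-E_{0,j})[\omega_{i+1}\Phi]\big\|^2_{M_{i,0}}\le Q^{-4/5}.$$

The matrix inside this norm is carried by $M_{i,0}$. Both matrices depend only on the line through $P$ with slope $m$, and this line is uniformly distributed.

Call a line *good* if the norm is at most $Q^{-1/4}$ for all $i<L$ and $j\in\{j_{i+1},J\}$. Then Lemma 8(i) gives (c).

By Markov's inequality, the fraction of lines that are not good is at most $2LQ^{-3/10}\le L/K$. Also $\mathbb E_\ell\mathrm{Av}_j\,\omega_L=\mathbb E\,\omega_L$ for every $j$. Together with (2) and $L(L+1)D+L\le2L^2D$, this gives (a). ∎

### A.3 A score that is small on a line is small around it

Theorems 1 and 3 use the same choice of parameters. Given $\theta$ and $L$, put
$$h=\Big\lfloor\frac{\theta k}{4L}\Big\rfloor,\qquad\gamma=\frac{\theta}{320L}.$$
For $k$ large in terms of $\theta$ and $L$, we have $h\ge20$ and $h\ge\theta k/(8L)$. If $D\le N^\gamma$, it follows that
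$$J\le\theta k/2,\qquad Q\ge N^{\theta/8},\qquad D/K\le N^{-\gamma}. \tag{7}$$
Since $N\ge2^k$, every later requirement that $k$ be large is uniform in $p$.

*Proof of Theorem 1.* Take $L\ge\max(2,64q/\theta)$. Apply Proposition 6 to the span of the features, with $\sigma$ the identity. For large $k$, (a) and (7) give a good line $\ell$ with $\mathrm{Av}_J\,\omega_L\ge\frac34$.

Let $f=S(\cdot,\ell)$ and $X_i=\|f\|_i^2$. By (1), we have $X_0\le C^2$ and $\mathrm{Av}_kf^2\le C^2N^{-2q}$. Part (c), with $g=f$ and $j=j_{i+1}$, gives
$$X_{i+1}\le C^2N^{-2q}+Q^{-1/4}X_i.$$
Iterating, and using (7), we obtain
$$X_L\le2C^2N^{-2q}+Q^{-L/4}C^2\le3C^2N^{-2q}.$$

At least half of the points of $T_J(\ell)$ have $|r|_p=p^{-J}$. So at least a quarter have both this property and $\omega_L=1$. By (1),
$$X_L\ge\tfrac14p^{-2qJ}\ge\tfrac14N^{-q\theta}.$$
Thus $C\ge N^{q(1-\theta/2)}/4$, which is at least $N^{q(1-\theta)}$ for large $k$. ∎

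### A.4 A bounded score gains few digits

**Lemma 9.** *In Proposition 6, suppose that $V$ contains the constants. Let $\ell$ be good, and let $f\in V$ satisfy $f\circ\sigma=-f$ and $|f|\le2W$. Put $\nu=\mathrm{Av}_k\max(-f,0)$. Then*
$$\mathrm{Av}_k(\omega_Lf)\le\nu/K+2WQ^{-L/16}.$$

*Proof.* Put $X_i=\|f\|_i^2$. The involution preserves $T_J(\ell)$ and $\omega_{i+1}$, so $\mathrm{Av}_J(\omega_{i+1}f)=0$. Part (c), with $g=1$ and $j=J$, gives
$$|\mathrm{Av}_k(\omega_{i+1}f)|\le Q^{-1/4}\sqrt{X_i}. \tag{8}$$
Hence $\mathrm{Av}_k(\omega_{i+1}|f|)\le Q^{-1/4}\sqrt{X_i}+2\nu$.

Next apply (c) with $g=f$ and $j=j_{i+1}$, and bound one factor $|f|$ by (b):
$$X_{i+1}\le Q^{1/20}\sqrt{X_i}\,\big(Q^{-1/4}\sqrt{X_i}+2\nu\big)+Q^{-1/4}X_i.$$
The inequality of arithmetic and geometric means gives
$$2\nu Q^{1/20}\sqrt{X_i}\le Q^{-1/5}X_i+Q^{3/10}\nu^2.$$
Since $Q\ge2^{40}$, we conclude that
$$X_{i+1}\le3Q^{-1/5}X_i+Q^{3/10}\nu^2\le Q^{-1/8}X_i+Q^{3/10}\nu^2.$$

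Therefore $X_{L-1}\le4W^2Q^{-(L-1)/8}+2Q^{3/10}\nu^2$. Substituting this into (8) gives
$$\mathrm{Av}_k(\omega_Lf)\le2WQ^{-L/16}+\sqrt2\,Q^{-1/10}\nu.$$
Finally, $\sqrt2\,Q^{-1/10}=\sqrt2\,K^{-2L}\le1/K$. ∎

**Proposition 10.** *For $L$ and $h$ as above, every real linear model of dimension $D$ with $|S|\le W$ satisfies*
$$H(S)\ge\Big(1-\frac{5L^2D}{K}\Big)(k-J)\log p-1-2WQ^{-L/16}.$$

*Proof.* Write $y=y_0+p^Jy_1$ with $0\le y_0<p^J$. For $t\in\mathbb Z/p^{k-J}\mathbb Z$, define the involution
$$\sigma_t(x,y)=\big(x,\ y_0+p^J(t-y_1)\big).$$
For uniform $t$, the point $\sigma_tP$ is uniform among the $p^{k-J}$ points that share $x$ and $y_0$ with $P$.

Put $f_t(P)=S(P,\ell)-S(\sigma_tP,\ell)$. Then $f_t\circ\sigma_t=-f_t$ and $|f_t|\le2W$. For each $t$, apply Proposition 6 to $\sigma_t$ and to the space spanned by $1$ and the coordinates of $u-u\circ\sigma_t$. This space has dimension at most $2D$, and it contains $f_t$ for every $\ell$.

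Let $\kappa_t(P,\ell)$ be the resulting $\omega_L$ if $\ell$ is good, and $0$ otherwise. The definition of $\lambda$ gives $\max(-f_t,0)\le\lambda$. Average over $t$, $\ell$ and $P\in\ell$. Part (a) and Lemma 9 give
$$\mathbb E\,\kappa_t\ge1-\frac{4L^2D}{K},\qquad\mathbb E[\kappa_tf_t]\le\frac{H(S)}K+2WQ^{-L/16}. \tag{9}$$

Now fix $P\in\ell$ and put $\mu=\mathbb E_t\kappa_t\in[0,1]$. If $\mu>0$, Jensen's inequality gives
$$\lambda\ge(k-J)\log p+\log\mathbb E_t[\kappa_te^{-f_t}]\ge(k-J)\log p+\log\mu-\frac{\mathbb E_t[\kappa_tf_t]}\mu.$$
Multiply by $\mu$, and use $\lambda\ge\mu\lambda$ and $\mu\log\mu\ge-1$:
$$\lambda\ge\mu(k-J)\log p-1-\mathbb E_t[\kappa_tf_t].$$
This also holds when $\mu=0$. Averaging and using (9), we get
$$H(S)\ge\Big(1-\frac{4L^2D}K\Big)(k-J)\log p-1-\frac{H(S)}K-2WQ^{-L/16}.$$
If $H(S)\ge(k-J)\log p$, the proposition is immediate. Otherwise, replace $H(S)/K$ by its upper bound $(k-J)(\log p)/K$. ∎

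*Proof of Theorem 3.* Take $L\ge\max(2,128c/\theta)$ and the parameters of A.3. By (7), $N^cQ^{-L/16}\le1$. Proposition 10 gives
$$H(S)\ge(1-5L^2N^{-\gamma})(1-\theta/2)\log N-3.$$
This is at least $(1-\theta)\log N$ for large $k$. ∎

### A.5 Other ranges and other geometries

*Proof of Theorem 4.* Correct ranking forces $W\ge\frac12$. Put $h=\lceil20\log_p(10pk^2D)\rceil$, so that
$$20\le h\le21\log_p(10pk^2D).$$
Since $21\cdot1024<22000$, it suffices to prove
$$h\,\big(k+\log_p(10W)\big)\ge k^2/1024. \tag{10}$$
This is clear if $h>k/8$.

Otherwise $k\ge160$. Put $L=\lfloor k/(4h)\rfloor$. Then
$$L\ge2,\qquad L\ge\frac k{8h},\qquad J\le\frac k2,\qquad\frac{5L^2D}K\le\frac12.$$
The rescaled model $(\log N)S$ has cross-entropy at most $\log(1+(N-1)/N)<1$. Proposition 10 therefore gives
$$1\ge\tfrac14\log N-1-2W(\log N)\,p^{-L^2h/16}.$$
Since $\log N\ge40$, we have $\frac14\log N-2\ge\frac15\log N$. It follows that
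$$10W\ge p^{L^2h/16}\ge p^{k^2/(1024h)},$$
which proves (10). ∎

*Proof of Corollary 2.* There is a seminorm $n_\ell$ on $\mathbb R^{D+1}$ with $\|A_\ell z\|=n_\ell(z,1)$. John's theorem (1948) says that a norm in dimension $n$ is within a factor $\sqrt n$ of a Euclidean norm. Applied modulo the kernel of $n_\ell$, it gives a quadratic form $R_\ell$ with
$$n_\ell^2\le R_\ell\le(D+1)n_\ell^2.$$

Then $R_\ell(u(P),1)$ is a real linear model of dimension at most $(D+1)^2$. It approximates $|r|_p^2$ within a factor $(D+1)C^2$.

Apply Theorem 1 with $q=2$ and $\theta/2$. For small enough $\gamma$ and large $k$, it gives $(D+1)C^2\ge N^{2-\theta}$, and also $D+1\le N^\theta$. Hence $C\ge N^{1-\theta}$. ∎

*Proof of Corollary 5.* Let $\delta(P,\ell)\le2c\log N$ be the hyperbolic distance. In the hyperboloid model, $\cosh\delta$ is a bilinear form in $D+1$ coordinates.

For $a,\varepsilon\ge0$, we have $\cosh(a+\varepsilon)-\cosh a\ge\varepsilon^2/2$. So $S=-2N^{2c}\cosh\delta$ is a real linear model of dimension $D+1$ that ranks correctly, with $|S|\le2N^{4c}$.

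Theorem 4 now gives $\log_p(10pk^2(D+1))\ge c'k$, where $c'>0$ depends only on $c$. For large $k$, this implies $D\ge N^{c'/2}$. ∎
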